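\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{takeawaybox}{colback=white,colframe=black!40,boxrule=1pt,arc=2pt}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Theorem~\ref{#1}.}~\textit{#2}}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Cat}{\mathcal{C}}
\newcommand{\Trees}{\mathcal{T}}
\newcommand{\Legs}[1]{\mathcal{T}^{\bullet}_{#1}}
\newcommand{\Inv}{\mathcal{I}_{\mathrm{R}}}
\newcommand{\Hom}{\mathsf{hom}}
\newcommand{\Wr}{\mathsf{wr}}
\newcommand{\Cr}{\mathsf{cr}}
\newcommand{\ml}{\{\!\!\{}
\newcommand{\mr}{\}\!\!\}}
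\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Caterpillar Expressivity:\\
Replacing Logic and Automata with Characters and Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caterpillar graph neural networks scale their expressivity between walk counting and
message passing. \v{C}ern\'y characterized this scale by two equivalences.
Homomorphism counts over caterpillars of height $h$ are as expressive as counts of walks
colored by $h$ rounds of color refinement. For any coloring, colored-walk counts are as
expressive as the reduced matrices of graph-level aggregation. We give short proofs of
both equivalences that assume only elementary linear algebra. The first applies
Dedekind's independence of characters twice, once to the neighbors of a vertex and once
to the walks of a graph. The second reads the reduced matrices as a recurrence for inner
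products and ends with a trace argument. We further separate heights $h$ and $h+1$ by an
explicit pair of graphs on $6h+7$ vertices, so that the whole strict hierarchy has a
self-contained proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Learning on graphs depends on which structure an architecture can see. For message
passing, this structure is bounded by color refinement \citep{Xu2019,Morris2019}, or
equivalently by homomorphism counts over trees \citep{Dvorak2010,Dell2018}.
\citet{Cerny2025} developed a scale below this bound. Its \emph{graph-level aggregation}
(GLA) colors the vertices by $h$ rounds of refinement and compresses the counts of colored
walks into small matrices. The main result of that work identifies what these matrices see:
\[
  \text{caterpillars of height $h$}
  \quad\equiv\quad \text{colored walks}
  \quad\equiv\quad \text{reduced matrices of GLA}.
\]

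The known proofs pass through two other theories. For the first equivalence, a color is
translated into a formula of counting logic, and the formula into a linear combination of
trees. Walks are then told apart by a numerical encoding with large exponents. For the
second, a graph is translated into a weighted automaton, and two graphs are compared
through a common minimal automaton. \emph{Can the three invariants be compared directly?}

We do so using two observations. First, rooted trees form a monoid under gluing, and a
refinement color can be identified with a \emph{character} of this monoid. Caterpillar
counts are then a sum of characters, one for each walk, and such a sum determines its
summands. Second, two walks that end in the same vertex join into a single walk.
Colored-walk counts are therefore \emph{inner products}, and each reduced matrix carries
these inner products from one layer to the next. Table~\ref{tab:compare} compares the
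ingredients.

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{lXX}
\toprule
Result & Ingredients in \citet{Cerny2025} & Ingredients here\\
\midrule
Theorem~\ref{thm:hom}
 & counting logic, Dvo\v{r}\'ak's theorem, quantum graphs, exponent encoding, growth of
   power sums
 & independence of characters (Lemma~\ref{lem:dedekind}), used twice\\
\addlinespace
Theorem~\ref{thm:gla}
 & weighted automata, their minimization, uniqueness of minimal automata, block
   decomposition of reduced matrices
 & a recurrence for inner products, a dimension count, a trace\\
\addlinespace
Strictness
 & homomorphism distinguishing closedness of classes of forests
 & one explicit pair of graphs per height\\
\bottomrule
\end{tabularx}
\caption{What the proofs use. Every step in the right column is proved in this paper.}
\label{tab:compare}
\end{table}

We make three contributions.
\begin{enumerate}
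\item We prove the equivalence of caterpillar counts and colored walks for every height
  and every individual length (Theorem~\ref{thm:hom}, Appendix~\ref{app:hom}).
  Dvo\v{r}\'ak's theorem for trees, which the earlier proofs assume, comes out as the case
  of length one.
\item We prove the equivalence of colored walks and GLA for every coloring, with the
  original number of layers (Theorem~\ref{thm:gla}, Appendix~\ref{app:gram}).
\item We verify strictness of the hierarchy by a direct calculation
  (Proposition~\ref{prop:strict}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Graphs are finite, nonempty and undirected, without loops or parallel edges. For $G=(V,E)$
we put $n=|V|$, and write $A$ for the adjacency matrix, $I$ for the identity matrix and
$\One$ for the all-ones vector. The bracket $[c=d]$ is $1$ if $c=d$ and $0$ otherwise. The
class of trees is $\Trees$. The set $\Legs{h}$ consists of the rooted trees, up to
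isomorphism, whose vertices all lie within distance $h$ of the root.

\paragraph{Expressivity and homomorphism counts.}
For functions $\mathsf f,\mathsf g$ on graphs, $\mathsf f\sqsubseteq\mathsf g$ means that
$\mathsf g(G)=\mathsf g(H)$ implies $\mathsf f(G)=\mathsf f(H)$. We then say that
$\mathsf g$ \emph{determines} $\mathsf f$. We write $\mathsf f\equiv\mathsf g$ if the
converse also holds, and $\mathsf f\sqsubset\mathsf g$ if it fails. The number of
edge-preserving maps $V(F)\to V(G)$ is $\Hom(F,G)$, and
$\Hom(\mathcal F,G)=(\Hom(F,G))_{F\in\mathcal F}$ for a class $\mathcal F$.

\paragraph{Colorings and color refinement.}
A \emph{coloring} $\chi$ gives a color $\chi(G,u)$ to each vertex $u$ of each graph $G$.
Colors carry a fixed linear order. Whenever two graphs are compared, $\Sigma$ is a finite
set containing the colors of both. \emph{Color refinement} starts with a constant coloring
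$\chi_0$ and continues by
\[
  \chi_{h+1}(G,u)=\bigl(\chi_h(G,u),\ \ml\chi_h(G,x)\mid ux\in E\mr\bigr),
\]
where double braces denote a multiset. The invariant $\Cr(G)$ lists the multisets
$\ml\chi_h(G,u)\mid u\in V\mr$ for all $h\ge0$.

\paragraph{Colored walks.}
A \emph{walk of length} $t\ge1$ is a sequence $v_1,\dots,v_t$ in which consecutive vertices
are adjacent, so length counts vertices. It is an \emph{occurrence} of the word
$\chi(G,v_1)\cdots\chi(G,v_t)$. Let $N_G(a)$ be the number of occurrences of a word $a$,
with $N_G(\lambda)=n$ for the empty word $\lambda$. We write $\Wr^{(t)}(G,\chi)$ for the
restriction of $N_G$ to words of length $t$, and $\Wr(G,\chi)$ for all of $N_G$. The
reverse of $a$ is $a^R$.

\section{Recalling Graph-Level Aggregation}\label{sec:gla}

This section recalls the construction of \citet{Cerny2025}. Part~I selects a basis of
walks in each layer, and Part~II expresses $A$ and $I$ in these bases.

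\subsection{Part I: Walk Columns}

For a word $a$, let $w_a\in\Real^V$ count at each vertex the occurrences of $a$ that end
there, with $w_\lambda=\One$. The \emph{walk-incidence matrix} $W_t$ has the columns $w_a$
for $a\in\Sigma^t$. Let $P_c$ be the diagonal projection onto the vertices of color $c$.
Put $A_0=I$, and $A_t=A$ for $t\ge1$. Appending a vertex to a walk gives, for
$a\in\Sigma^t$ and $c\in\Sigma$,
\begin{equation}\label{eq:step}
  w_{ac}=P_cA_tw_a,
  \qquad\text{and hence}\qquad
  A_tw_a=\sum_{c\in\Sigma}w_{ac}.
\end{equation}

Let $S_0=\{\lambda\}$. To obtain $S_{t+1}$, scan the words $ac$ with $a\in S_t$ and
$c\in\Sigma$ in lexicographic order, and keep a word if its column is outside the span of
those already kept in this scan \citep[Algorithm~1]{Cerny2025}. Let $B_t$ have the columns
$w_a$ for $a\in S_t$. By \eqref{eq:step} and induction on $t$, they form a basis of the
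column space of $W_t$.

\subsection{Part II: Reduced Matrices}

For $M\in\{A,I\}$, the \emph{reduced matrix} of shape $S_t\times S_{t+1}$ and the
\emph{GLA invariant} are
\begin{equation}\label{eq:reduced}
  C_t^M=(B_t^\top B_t)^{-1}B_t^\top MB_{t+1},
  \qquad
  \Inv(G,\chi)=\bigl(C_t^A,C_t^I\bigr)_{0\le t<n}.
\end{equation}
Matrices may be empty, and they are compared together with the words that index them. As
in the original work, the invariant thus records $n$ and the sets $S_0,\dots,S_n$.

\section{Characterizing Expressivity using Characters and Inner Products}
\label{sec:expressivity}

We now state the two main theorems of \citet{Cerny2025}, under their original numbers. They
give the vertical equivalences of Figure~\ref{fig:hierarchy}. The horizontal relations are
strict by Proposition~\ref{prop:strict}.

\begin{figure}[h]
\[
\begin{array}{ccccccc}
\Hom(\Cat_0,-)&\sqsubset&\Hom(\Cat_1,-)&\sqsubset\cdots\sqsubset&
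\Hom(\Cat_h,-)&\sqsubset\cdots\sqsubset&\Hom(\Trees,-)\\[2pt]
\equiv&&\equiv&&\equiv&&\equiv\\[2pt]
\Inv(-,\chi_0)&\sqsubset&\Inv(-,\chi_1)&\sqsubset\cdots\sqsubset&
\Inv(-,\chi_h)&\sqsubset\cdots\sqsubset&\Cr(-)
\end{array}
\]
\caption{The caterpillar hierarchy, from paths to trees (Corollary~\ref{cor:hierarchy}).}
\label{fig:hierarchy}
\end{figure}

\paragraph{Caterpillar graphs.}
Given \emph{legs} $L_1,\dots,L_t\in\Legs{h}$, the caterpillar $F(L_1,\dots,L_t)$ is their
disjoint union with an edge between each two consecutive roots. The roots form its
\emph{spine}. These graphs make up the class $\Cat_{h,t}$, and
$\Cat_h=\bigcup_t\Cat_{h,t}$. To match $N_G(\lambda)=n$, we take $\Cat_{h,0}=\{K_1\}$.

\subsection{Caterpillar Counts are Sums of Characters}

\begin{theorem}\label{thm:hom}
For all $h,t\ge0$, we have $\Hom(\Cat_{h,t},-)\equiv\Wr^{(t)}(-,\chi_h)$.
\end{theorem}

\noindent\emph{(Proof in Appendix~\ref{app:hom}.)}
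The spine has exactly $t$ vertices, as in the original construction. Applying the theorem
to each $s\le t$ gives the version in which both spines and walks have length at most $t$.

\begin{takeawaybox}
A sum of characters loses nothing about the multiset of its summands. Summed over
neighbors, this gives one round of color refinement. Summed over walks, it gives
Theorem~\ref{thm:hom}.
\end{takeawaybox}

\subsection{Reduced Matrices Propagate Inner Products}

\begin{theorem}\label{thm:gla}
For every coloring $\chi$, we have $\Wr(-,\chi)\equiv\Inv(-,\chi)$.
\end{theorem}

\noindent\emph{(Proof in Appendix~\ref{app:gram}.) Sketch of proof.}
The construction of Section~\ref{sec:gla} depends only on inner products of walk columns,
and these are walk counts. Conversely, the $n$ layers recover the counts up to length
$2n-1$. Two graphs that agree up to this length have their columns matched, up to length
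$n$, by an orthogonal map. A dimension count shows that this map respects adjacency on the
span of all walk columns, except possibly in one direction. The exception is ruled out
because both adjacency matrices have trace zero.

\section{Related Work}\label{sec:related}

Both theorems and the hierarchy are due to \citet{Cerny2025}. The closest later work is
\citet{Cerny2026}, which extends the homomorphism characterization to simplicial walks. It
still obtains indicators of colors from counting logic and the quantum graphs of
\citet{Dvorak2010}. Our proof never constructs such indicators. Combining multiplicativity
under gluing with interpolation is an established technique for homomorphism counts
\citep{Lovasz2006,Dvorak2010,Grohe2020,CaiGovorov2021,Grohe2022}. The lemma of Dedekind
and Artin \citep[Chapter~VI, \S4]{Lang2002} is a coordinate-free form of it, and we include
its classical proof. What simplifies matters is that this one statement handles both the
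legs and the spine. Rooted counts of caterpillars of height one are also studied by
\citet{LuLi2026}.

The direction from walk counts to reduced matrices uses the same Gram-matrix argument as
\citet[Theorem~4]{Cerny2026}. That theorem concerns a different invariant, which stores a
whole reduced automaton, so it does not address the truncation to $n$ layers
in~\eqref{eq:reduced}. For the layered invariant, \citet[Appendix~A.3]{Cerny2025} treats
words of length below $n$, and discusses longer words only for the constant coloring, by
the Cayley--Hamilton theorem. This step needs care, since the two graphs need not share a
characteristic polynomial. Lemma~\ref{lem:cutoff} supplies it for every coloring. Its chain
of subspaces is standard for weighted automata \citep{Schutzenberger1961,Tzeng1992}.
Passing from equal inner products to an isometry follows \citet{Grohe2022}, and the zero
trace plays a similar role for walk matrices of rank $n-1$ \citep{LiuSiemons2019}.

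Strictness was previously derived from general results on homomorphism distinguishing
closed classes, in particular those of \citet{Roberson2022} and \citet{Neuen2026}. Our
separating graphs are an instance of the parity construction of \citet{CFI1992}, in
Roberson's form, over a subdivided claw. We contribute only the direct verification.

\section{Conclusion}

We derived the expressivity of GLA, together with its strict hierarchy, from elementary
linear algebra. The proofs also show that colored walks of length at most $2n-1$ determine
all colored-walk counts. The running time of the walk selection
\citep[Theorem~3.1]{Cerny2025} is a separate algorithmic result, which we neither use nor
reprove.

\appendix

\section{Inner Products of Walk Columns}\label{app:gram}

In this section, we prove Theorem~\ref{thm:gla}. Take two occurrences that end in the same
vertex, and follow the first forwards and the second backwards. This joins them into one
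walk, and cutting that walk at the given position recovers them. Hence, for words $a,b$ and
colors $c,d$,
\begin{equation}\label{eq:glue}
  \ip{w_{ac}}{w_{bd}}=[c=d]\,N_G(a\,c\,b^R),
  \qquad
  \ip{w_\lambda}{w_a}=N_G(a).
\end{equation}

\begin{lemma}\label{lem:decode}
The invariant $\Inv(G,\chi)$ determines $N_G(a)$ for all words with $|a|\le2n-1$.
\end{lemma}

\begin{proof}
Put $Y_t=W_t^\top B_t$. The orthogonal projection $B_t(B_t^\top B_t)^{-1}B_t^\top$ fixes
the columns of $W_t$, so $Y_tC_t^M=W_t^\top MB_{t+1}$. We have $Y_0=(n)$, and for
$a\in\Sigma^t$, $c\in\Sigma$ and $bd\in S_{t+1}$, equation~\eqref{eq:step} gives
\[
  Y_{t+1}[ac,bd]=\ip{P_cA_tw_a}{w_{bd}}
  =[c=d]\,\ip{w_a}{A_tw_{bd}}
  =[c=d]\,\bigl(Y_tC_t^{A_t}\bigr)[a,bd].
\]
Thus the invariant determines $Y_0,\dots,Y_n$. Since $B_t^\top B_t$ consists of the rows of
$Y_t$ indexed by $S_t$, it also determines $Z_t=(B_t^\top B_t)^{-1}Y_t^\top$, which
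satisfies $W_t=B_tZ_t$. It therefore determines
\[
  W_t^\top W_t=Y_tZ_t\quad(1\le t\le n),
  \qquad
  W_t^\top W_{t+1}=Y_tC_t^IZ_{t+1}\quad(0\le t<n).
\]
By \eqref{eq:glue}, these matrices contain all counts of length $2t-1$ and $2t$,
respectively.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $G$ and $H$ have $n$ vertices each. If $N_G(a)=N_H(a)$ whenever $|a|\le2n-1$, then
$N_G=N_H$.
\end{lemma}

\begin{proof}
Mark the objects of $H$ by primes. By \eqref{eq:glue}, the families $(w_a)_{|a|\le n}$ and
$(w'_a)_{|a|\le n}$ in $\Real^n$ have the same Gram matrix. So there is an orthogonal
matrix $Q$ with
\begin{equation}\label{eq:Q}
  Qw_a=w'_a\qquad\text{for }|a|\le n.
\end{equation}
Let $U_t=\operatorname{span}\{w_a\mid1\le|a|\le t\}$. By \eqref{eq:step}, we have
$U_{t+1}=U_1+\sum_cP_cAU_t$, so the chain $0=U_0\subseteq U_1\subseteq\cdots$ is constant
from its first repetition on. Hence $U_n$ contains every walk column and is invariant under
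$A$. Moreover, $U_{n-1}=U_n$ or $\dim U_{n-1}\ge n-1$.

The symmetric matrix $D=A-Q^\top A'Q$ vanishes on $U_{n-1}$, because for $1\le|a|<n$,
\[
  QAw_a=\sum_cQw_{ac}=\sum_cw'_{ac}=A'Qw_a.
\]
Its trace is zero, as neither graph has loops. If $\dim U_{n-1}\ge n-1$, then $D$ is
symmetric of rank at most one and trace zero, so $D=0$. In both cases, $QA=A'Q$ on $U_n$.

Also $QP_c=P'_cQ$ on $U_n$, since $P_c$ and $P'_c$ fix the columns of nonempty words that
end in $c$ and annihilate those that end in another color. By \eqref{eq:step} and induction
on $|a|$, equation~\eqref{eq:Q} now holds for all words. Therefore
$N_H(a)=\ip{Qw_\lambda}{Qw_a}=N_G(a)$.
\end{proof}

\restate{thm:gla}{For every coloring $\chi$, we have $\Wr(-,\chi)\equiv\Inv(-,\chi)$.}

\begin{proof}
By Lemmas~\ref{lem:decode} and~\ref{lem:cutoff}, the invariant determines $N_G$.
Conversely, $N_G$ determines $n$ and, by \eqref{eq:glue}, all inner products of walk
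columns. Vectors are independent exactly when their Gram matrix is nonsingular, so $N_G$
determines the sets $S_t$. By \eqref{eq:step}, each entry of $B_t^\top B_t$,
$B_t^\top B_{t+1}$ and $B_t^\top AB_{t+1}$ is a sum of such inner products. Thus $N_G$
determines the matrices in~\eqref{eq:reduced}.
\end{proof}

\section{Characters and Colored Walks}\label{app:hom}

In this section, we prove Theorem~\ref{thm:hom} and then complete the hierarchy. A
\emph{character} of a monoid with unit $e$ is a real function $f$ on it such that $f(e)=1$
and $f(xy)=f(x)f(y)$.

\begin{lemma}[Dedekind, Artin]\label{lem:dedekind}
Two finite multisets of characters of a monoid are equal if and only if their sums are
equal.
\end{lemma}

\begin{proof}
Distinct multisets with equal sums give a relation $\sum_{i=1}^k\alpha_if_i=0$ with
$k\ge1$, distinct characters $f_i$ and nonzero $\alpha_i$. Take such a relation with $k$
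minimal. Evaluation at $e$ shows $k\ge2$, so there is $y$ with $f_1(y)\ne f_k(y)$. Evaluate
the relation at $yx$ and subtract $f_k(y)$ times its value at $x$. This yields the shorter
nontrivial relation $\sum_{i<k}\alpha_i\bigl(f_i(y)-f_k(y)\bigr)f_i=0$, a contradiction.
\end{proof}

Identifying roots makes $\Legs{h}$ a monoid, whose unit is the one-vertex tree. For a vertex
$u$ of a graph $G$ and $L\in\Legs{h}$, let $f_u^h(L)$ count the homomorphisms $L\to G$ that
send the root to $u$. Trees glued at the root are mapped independently, so $f_u^h$ is a
character of $\Legs{h}$.

\begin{lemma}\label{lem:colors}
For vertices $u$ of $G$ and $v$ of $H$, we have $f_u^h=f_v^h$ if and only if
$\chi_h(G,u)=\chi_h(H,v)$.
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, both equalities always hold. For $L\in\Legs{h}$, let
$L^+$ arise by attaching a new root to the root of $L$. The trees $L^+$ generate the monoid
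$\Legs{h+1}$, and
\[
  f_u^{h+1}(L^+)=\sum_{x\,:\,ux\in E(G)}f_x^h(L).
\]
By Lemma~\ref{lem:dedekind} and the induction hypothesis, $f_u^{h+1}=f_v^{h+1}$ thus holds
exactly when the neighbors of $u$ and of $v$ have the same multiset of $\chi_h$-colors. This
multiset is the second component of $\chi_{h+1}$. Finally, $f_u^{h+1}=f_v^{h+1}$ restricts
to $f_u^h=f_v^h$, so it forces the first components to agree as well.
\end{proof}

\restate{thm:hom}{For all $h,t\ge0$, we have
$\Hom(\Cat_{h,t},-)\equiv\Wr^{(t)}(-,\chi_h)$.}

\begin{proof}
For $t=0$, both sides are the number of vertices. For $t\ge1$, a homomorphism maps the
spine to a walk and then maps the legs independently:
\[
  \Hom\bigl(F(L_1,\dots,L_t),G\bigr)
  =\sum_{\text{walks }v_1,\dots,v_t\text{ in }G}f_{v_1}^h(L_1)\cdots f_{v_t}^h(L_t).
\]
As a function of $(L_1,\dots,L_t)$, each summand is a character of the product monoid
$(\Legs{h})^t$. Its $i$-th factor is recovered by setting all other legs to the unit. By
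Lemma~\ref{lem:colors}, two walks, in the same graph or in different graphs, therefore give
the same character exactly when they are occurrences of the same word. By
Lemma~\ref{lem:dedekind}, the sums for $G$ and $H$ agree exactly when each word of length
$t$ occurs equally often in both.
\end{proof}

\subsection{Strict separation}

The two main theorems are now proved. It remains to show that each height adds
expressivity.

\begin{proposition}\label{prop:strict}
For every $h\ge0$, there are graphs $G_0,G_1$ on $6h+7$ vertices and a tree
$F\in\Cat_{h+1,1}$ such that $\Wr(G_0,\chi_h)=\Wr(G_1,\chi_h)$ and
$\Hom(F,G_1)-\Hom(F,G_0)=6$.
\end{proposition}

\begin{proof}
For $i\in\{1,2,3\}$ and $b\in\{0,1\}$, take disjoint paths $R_{i,b}$ with $h+b$ vertices.
Call the last vertex of each $R_{i,1}$ a \emph{tip}. The graph $G_p$ consists of these paths
and four \emph{centers}, namely the points $x\in\{0,1\}^3$ for which $|x|=x_1+x_2+x_3$ has
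parity $p$. For each $i$, join $x$ to the first vertex of $R_{i,x_i}$, unless this path is
empty.

\emph{1. Colors.}
Once the tips are deleted, flipping the $i$-th bit of all centers and exchanging the two
$i$-th paths is an isomorphism between the two graphs. These isomorphisms act transitively
on the eight centers. Tips have distance at least $h+1$ from every center, so deleting them
does not change the $\chi_s$-color of a center for $s\le h$. Hence all eight centers have
the same $\chi_s$-color for each $s\le h$. A path vertex has the same path neighbors and the
same number of adjacent centers in $G_0$ and $G_1$. By induction on $s\le h$, it has the
same $\chi_s$-color in both graphs.

\emph{2. Walks.}
Call a pair of vectors $z_p\in\Real^{V(G_p)}$, $p=0,1$, \emph{matched} if they agree on the
path vertices and their values on the eight centers form an affine function of $x$. On each
facet $\{x_i=b\}$ of the cube, the two even points and the two odd points have the same
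midpoint, so an affine function has the same sum over both. Consequently, matched vectors
have equal sums of entries, and they still agree on the path vertices after multiplication
by the adjacency matrices. After this multiplication, the value at a center $x$ is a sum of
three terms, the $i$-th depending only on $x_i$, so it is again affine. Thus the adjacency
matrices preserve matched pairs. By Step~1, so do the projections $P_c$ for $\chi_h$. Since
$(\One,\One)$ is matched, \eqref{eq:step} shows that the two columns of every word are
matched. Hence $N_{G_0}=N_{G_1}$.

\emph{3. Separation.}
Let $F$ consist of three paths with $h+1$ edges each, glued at a common end. Then
$\Hom(F,G_p)=\sum_v\bigl((A^{h+1}\One)[v]\bigr)^3$. By Step~2, the path vertices contribute
equally for $p=0$ and $p=1$. Consider the walks with $h+1$ edges that start at a center $x$.
By Step~1, the number $\alpha$ of those avoiding the tips does not depend on $x$. Any other
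such walk runs straight along a path $R_{i,1}$ with $x_i=1$. So
$(A^{h+1}\One)[x]=\alpha+|x|$, and
\[
  \Hom(F,G_1)-\Hom(F,G_0)
  =3(\alpha+1)^3+(\alpha+3)^3-\alpha^3-3(\alpha+2)^3=6.\qedhere
\]
\end{proof}

\subsection{Expressivity hierarchy}

\begin{corollary}\label{cor:hierarchy}
For every $h\ge0$,
\[
  \Inv(-,\chi_h)\equiv\Hom(\Cat_h,-)\sqsubset\Hom(\Cat_{h+1},-)
  \sqsubset\Hom(\Trees,-)\equiv\Cr(-).
\]
\end{corollary}

\begin{proof}
The first equivalence combines Theorem~\ref{thm:gla} with Theorem~\ref{thm:hom} for all
$t$. The last is Theorem~\ref{thm:hom} for $t=1$ and all $h$, since
$\Trees=\bigcup_h\Cat_{h,1}$. The two remaining relations follow from
$\Cat_h\subseteq\Cat_{h+1}\subseteq\Trees$. They are strict by Theorem~\ref{thm:hom} and
Proposition~\ref{prop:strict}, applied at heights $h$ and $h+1$.
\end{proof}

\end{document}
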